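# ZERO BIAS IN IDEAL VARIABLE LOCATION AND SCALE KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones, McKay and Hu (1994, *Ann. Inst. Statist. Math.*, **46**, 521–535) lowered the bias of a kernel density estimator to orders $h^4$ and $h^6$ by varying the location and scale of each kernel in a way computed from the true density. We show that such "ideal" variation can remove the bias altogether. This holds in every dimension, for kernels proportional to $(1-|z|^2)_+^p$ with $p\ge1$, and for every density that is positive and sufficiently smooth on an open set and zero elsewhere. The solution is local and explicit, and comes from a wave equation. On the line, for integer $p$, we determine exactly which positive continuous densities allow zero bias with scales locally bounded below. Two continuous derivatives suffice for the Epanechnikov kernel. For densities such as the normal and logistic, neither location nor scale variation succeeds alone. A data-based version is exactly unbiased at every univariate normal density for $n\ge3$, and keeps the usual pointwise rate at other twice continuously differentiable densities of finite variance.

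*Key words and phrases:* Bias reduction, data sharpening, Euler–Poisson–Darboux equation, variable bandwidth.

## 1. Introduction

The variable location and scale kernel estimator

$$\tilde f(y)=n^{-1}\sum_{i=1}^n s(X_i)^{-d}K[\{y-m(X_i)\}/s(X_i)]\tag{1.1}$$

of a density $f$ on $\mathbb R^d$ replaces each member of an i.i.d. sample by a kernel with centre $m(X_i)$ and scale $s(X_i)>0$. Here $K$ is a symmetric probability density, so $\tilde f$ is always a density. We call the pair $(m,s)$ a *variation*, and call it *ideal* if it is computed from $f$. The ordinary estimator has $m(x)=x$, $s(x)=h$ and bias of order $h^2$.

Abramson (1982) obtained bias of order $h^4$ by varying $s$, and Samiuddin and El-Sayyad (1990) did so by varying $m$. Jones *et al.* (1994) showed that, on the line, $s=h/\alpha$ and $m(x)=x+h^2A(x)$ achieve this whenever

$$\tfrac12\tau_2(f/\alpha^2)''=(Af)',\tag{1.2}$$

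where $\tau_j$ is the $j$th moment of $K$. With further terms they reached order $h^6$. They regarded the two devices as complementary, although each alone reached the same orders as their combinations.

Hall and Minnotte (2002) later obtained any fixed order by location variation. Giné and Sang (2013) established uniform rates for data-based scale variation of orders four and six, and Epstein *et al.* (2025) returned to the fourth order location shift in $\mathbb R^d$. In this work each gain in order calls for more derivatives of $f$. The tails also need care, such as clipping (Terrell and Scott (1992), McKay (1993)).

Can the sequence $h^2,h^4,h^6,\ldots$ be brought to an end? We show that it can, for the kernels

$$K(z)\propto(1-|z|^2)_+^p,\qquad p\ge1,\tag{1.3}$$

which include the Epanechnikov, biweight and triweight. As an example, take the univariate Epanechnikov kernel, and let $f$ be any finite normal mixture, with distribution function $F$. Write $f_\pm=f(m\pm s)$, and similarly for $f'$ and $F$. For each $x$, solve

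$$\begin{aligned}\tfrac12(f_++f_-)-\tfrac12s(f'_+-f'_-)&=(s/h)^3,\\ \tfrac12(F_++F_-)-\tfrac12s(f_+-f_-)+\tfrac16s^2(f'_++f'_-)&=F(x),\end{aligned}\tag{1.4}$$

with $0<s<2hf^{1/3}(m)$. For all sufficiently small $h$, the resulting estimator satisfies $E\tilde f(y)=f(y)$ at every $y$.

Section 3 gives the general result, in any dimension, for densities that are positive and sufficiently smooth on an open set and zero elsewhere. To leading order, the scale may be any function that is small and slowly varying in a sense made precise there. In particular, solutions of (1.2) with $A=\frac12\tau_2(f/\alpha^2)'/f$ that meet this requirement are leading terms of exact solutions. For $d=1$, integer $p$ and scales locally bounded below, we also find the precise smoothness required of a positive continuous $f$.

The construction, set out in Section 2, explains the complementarity. As a function of centre and scale, a kernel average solves a wave equation in which scale plays the part of time. Moving mass between centres involves the value of the wave, while changing scale involves its time derivative. Together these determine the wave. Section 4 shows that either device alone fails for common densities.

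Zero bias has been obtained before by leaving the class (1.1). One may let the bandwidth depend on $y$, which works at certain points (Hazelton (1998), Sain and Scott (2002)). One may also reweight the kernels (Hjort and Glad (1995)), or replace them by diffusion transition densities (Botev *et al.* (2010)). For the uniform kernel, exact mixture representations go back to Khinchine (see Feller (1971), Section V.9).

Our tools are classical. The wave equation and its singular solutions are treated by Diaz and Weinberger (1953). Applying Green's identity on a level set is the device behind mean value theorems such as that of Fulks (1966), and transporting a density by a continuity equation follows Moser (1965). The use of several scales to overcome zeros of a Fourier transform is familiar in deconvolution (Casey and Walnut (1994)).

No genuine estimator is unbiased at all densities (Rosenblatt (1956)), so pilot estimation must cost something. Section 5 bounds this cost and gives two data-based versions. We make no claim about their small sample efficiency.

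## 2. Basic formulae

Unless stated otherwise, $K$ is as in (1.3). Put $\nu=p+d/2$ and $K_\sigma(z)=\sigma^{-d}K(z/\sigma)$. Each coordinate of $K$ has variance $\tau_2=1/(2\nu+2)$.

The Fourier transform of $K$ is $k(|\xi|)$, where $k(\omega)=\Gamma(\nu+1)(2/\omega)^\nu J_\nu(\omega)$ solves

$$k''+(2\nu+1)\omega^{-1}k'+k=0.$$

Hence the kernel average $u=\mathcal K\phi(t,\sigma)=\int K(z)\phi(t+\sigma z)\,dz$ solves the Euler–Poisson–Darboux equation

$$(\sigma^{2\nu+1}u_\sigma)_\sigma=\sigma^{2\nu+1}\Delta u.\tag{2.1}$$

Here and below, $\nabla$ and $\Delta$ act on $t$.

We also need the solutions of (2.1) that are singular at $\sigma=0$. The equation for $k$ has the second solution $\omega^{-\nu}J_{-\nu}(\omega)$, or $\omega^{-\nu}Y_\nu(\omega)$ if $\nu$ is an integer. A multiple of it has the form

$$\omega^{-2\nu}e(\omega)+c_0k(\omega)\log\omega,$$

where $e$ is even and entire, $e(0)=1$, and $c_0=0$ unless $\nu$ is an integer. The standard Bessel asymptotics give $|e(\omega)|\le C(1+|\omega|)^\nu\exp|\operatorname{Im}\omega|$ (Watson (1944), Chapters III and VII).

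By the Paley–Wiener–Schwartz theorem, $e(|\xi|)$ is therefore the Fourier transform of an even distribution $D$, of total mass one, supported in the closed unit ball. Define

$$\mathcal Df(t,\sigma)=\langle D,f(t+\sigma\,\cdot)\rangle,\qquad \mathcal Lf=\sigma^{-2\nu}\mathcal Df+c_0(\log\sigma)\,\mathcal K\{(-\Delta)^\nu f\}.\tag{2.2}$$

For fixed $\xi\neq0$, the Fourier multiplier of $\mathcal L$ is a linear combination of the two Bessel solutions evaluated at $\sigma|\xi|$. Thus $\mathcal Lf$ solves (2.1) too. Both $\mathcal K$ and $\mathcal D$ reproduce affine functions.

Choose $M$ so that $|\langle D,\phi\rangle|$ is bounded by a constant times the $C^M$ norm of $\phi$ on $|z|\le3/2$. The number of derivatives we require is $N=\max(M,\lceil2\nu\rceil)+2$, with one exception.

The exception is the *elementary case*, in which $d=1$ and $p$ is an integer. Then $c_0=0$, and $e$ is a combination of $\cos\omega$ and $\sin\omega$ with polynomial coefficients of degree at most $p$. So $\mathcal Df$ involves only $f,\ldots,f^{(p)}$ at $t\pm\sigma$, and we take $N=p+1$. For the Epanechnikov kernel, $e(\omega)=\cos\omega+\omega\sin\omega$, and $\mathcal Df(m,s)$ is the left side of the first equation in (1.4).

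Given $f\in C^N$ and $\psi\in C^2$ on an open set $\Omega$, put $v=\mathcal Lf-\mathcal K\psi$, $W=\sigma^{2\nu}v$ and

$$\rho=-\frac{\sigma^{2\nu+1}v_\sigma}{2\nu}=W-\frac{\sigma W_\sigma}{2\nu},\qquad Q=\frac{\sigma^{2\nu+1}\nabla v}{2\nu}=\frac{\sigma\nabla W}{2\nu}.\tag{2.3}$$

The functions $W$, $\nabla W$ and $\sigma W_\sigma$ extend continuously to $\sigma=0$, with values $f$, $\nabla f$ and $0$. Equation (2.1) for $v$ becomes

$$\rho_\sigma+\operatorname{div}Q=0,\qquad \rho(t,0)=f(t).\tag{2.4}$$

In the elementary case this holds in the sense of distributions. Otherwise it holds classically, and the $t$-derivatives of $\rho$ and $Q$ are continuous down to $\sigma=0$.

The key fact is that a surface on which $v$ vanishes supplies an exact representation of $f$. Proofs of this and the other numbered results are in the appendix.

**Proposition 1.** *Let $S$ be a positive $C^1$ function on $\Omega$. Suppose that the closed balls with centre $t$ and radius $S(t)$ lie in $\Omega$, and that those meeting any given compact subset of $\Omega$ have their centres in a compact subset of $\Omega$. If $v(t,S(t))=0$ for all $t$, then*

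$$f(y)=\int_\Omega K_{S(t)}(y-t)\,g(t)\,dt\quad(y\in\Omega),\qquad g(t)=\rho(t,S(t))\{1-|\nabla S(t)|^2\}.\tag{2.5}$$

## 3. Achieving zero bias

Let $H(x)$ be the scale that we should like to use at $x$. For some $\varepsilon>0$, we assume

**C(I)** The density $f$ is positive and $C^N$ on an open set $\Omega\subset\mathbb R^d$, and zero elsewhere.

**C(II)** $H$ is positive and $C^N$ on $\Omega$, and $H(x)\le\varepsilon\operatorname{dist}(x,\Omega^c)$. The last requirement is void if $\Omega=\mathbb R^d$.

**C(III)** For every partial derivative $\partial^j$ of order $1\le j\le N$,

$$H^j|\partial^jf|\le\varepsilon^{\min(j,2)}f,\qquad H^j|\partial^jH|\le\varepsilon^{\min(j,2)}H.$$

In words, $f$ and $H$ change little, in relative terms, over one bandwidth. Now choose

$$\psi=fH^{-2\nu}+c_0(\log H)(-\Delta)^\nu f.\tag{3.1}$$

Start a kernel at the datapoint $x$ with scale zero. As its scale $\sigma$ grows, move its centre according to

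$$dt/d\sigma=(Q/\rho)(t,\sigma),\qquad t(0)=x.\tag{3.2}$$

Stop when $v(t,\sigma)$ first vanishes, and let $(m(x),s(x))$ be the value of $(t,\sigma)$ at that moment.

**Theorem 1.** *There is an $\varepsilon_0>0$, depending only on $p$ and $d$, with the following property. Under* C(I)–C(III) *with $\varepsilon\le\varepsilon_0$, this recipe defines a $C^1$ diffeomorphism $m$ of $\Omega$ and a positive $C^1$ function $s$ for which*

$$E\tilde f(y)=f(y)\quad\text{for every }y\in\mathbb R^d\text{ and every }n.$$

*With constants depending only on $p$ and $d$,*

$$s=H\{1+O(\varepsilon^2)\},\qquad m(x)=x+\frac{\tau_2}{2}\frac{\nabla(H^2f)}{f}(x)+O\{\varepsilon^2H(x)\}.\tag{3.3}$$

*Moreover, for every $f$ satisfying* C(I) *there is a function $b$ such that $H=hb$ satisfies* C(II) *and* C(III) *with $\varepsilon=O(h)$ as $h\to0$.*

The recipe uses $f$ only within distance $2H(x)$ of $x$, and only up to a constant factor. When $d=1$ and $H=h/\alpha$, the leading terms in (3.3) satisfy (1.2). The following special cases all have $\varepsilon=O(h)$.

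(i) Logistic and Student densities satisfy $|f^{(j)}|\le C_jf$. We may take $H=h/\alpha$ for any $\alpha$ that is bounded away from zero and has $N$ bounded derivatives. This gives exact versions of the estimator of Samiuddin and El-Sayyad, and of the smoothly clipped square root law. For the Cauchy density, the unclipped law $H=hf^{-1/2}$ also qualifies.

(ii) Finite normal mixtures satisfy $|\partial^jf|\le C_j(1+|x|)^jf$, so we may take $H=hf^{1/(2\nu)}$. This scale shrinks in the tails.

(iii) If $f$ jumps or vanishes at the boundary of $\Omega$, the last part of Theorem 1 still applies. There is no boundary bias, but the scales shrink towards the boundary and the integrated variance may be infinite.

In the elementary case no differential equation need be solved. Let $\Psi'=\psi$ and put

$$V=-(2\nu)^{-1}\sigma^{2\nu+1}(\mathcal LF-\mathcal K\Psi)_\sigma.$$

By (2.1), $V_t=\rho$, $V_\sigma=-Q$ and $V(t,0)=F(t)$. Hence $V$ is constant along (3.2), and the recipe reduces to

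$$v(m,s)=0,\qquad V(m,s)=F(x).\tag{3.4}$$

For $p=1$ and $H=hf^{1/3}$ we have $\psi=h^{-3}$, and (3.4) is (1.4).

*Aside.* If $\int fH^{-d}<\infty$, the estimator of Theorem 1 has mean integrated squared error exactly

$$n^{-1}\Big[E\{s(X)^{-d}\}\int K^2-\int f^2\Big].$$

By (ii), the rate $n^{-1}$ is thus attained, with $h$ fixed, at every test density of Marron and Wand (1992). Good performance of an ideal variation is consequently no evidence, by itself, about its practical counterpart.

How much smoothness is really needed? The question is of interest only if $f$ may not be assembled from arbitrarily narrow kernels. Call a Borel variation *nondegenerate* if, for each compact subset of $\Omega$, the kernels whose supports meet it have scales bounded away from zero. The variation in Theorem 1 is nondegenerate.

**Theorem 2.** *Let $d=1$, let $p$ be a positive integer, and let the density $f$ be positive and continuous on an open set $\Omega$ and zero elsewhere. A nondegenerate variation with zero bias exists if and only if the distributional derivative $f^{(p+1)}$ on $\Omega$ is*

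(a) *a locally finite signed measure, when $p$ is even;*

(b) *locally bounded below by a constant, when $p$ is odd.*

For the Epanechnikov kernel, the condition is that $f(x)+Cx^2$ be convex near each point, for some $C$. In particular, two continuous derivatives are enough. This is the assumption usually made to obtain bias of order $h^2$.

Finally, the wave equation accounts for all smooth solutions whose scale has slope bounded below one.

**Theorem 3.** *Let $f$ be a positive $C^\infty$ density on $\mathbb R^d$ and $m$ a $C^\infty$ diffeomorphism of $\mathbb R^d$. Let $s=S\circ m$, where $S$ is positive and $C^\infty$ with $\sup|\nabla S|<1$. The bias is identically zero if and only if, for some $\psi\in C^\infty$, the function $v=\mathcal Lf-\mathcal K\psi$ vanishes on the graph of $S$ and $m(X)$ has the density $g$ in* (2.5).

## 4. Where zero bias is impossible

The logistic density satisfies Theorem 1 with $H$ constant. Each of the following four restrictions prevents zero bias for it, and for many other densities. Let $Z$ have density $K$ and be independent of $X$. Zero bias implies that $m(X)+s(X)Z$ has the same law as $X$.

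### 4.1 *Scale variation alone*

Suppose $m(x)=x$ and $E|X|<\infty$. The function $\varphi(x)=(1+|x|^2)^{1/2}$ is strictly convex and $Z$ is symmetric, so $E\varphi\{X+s(X)Z\}>E\varphi(X)$. The bias cannot vanish identically, whatever the symmetric kernel.

### 4.2 *Location variation alone*

Suppose $s\equiv h$. The characteristic function of $m(X)+hZ$ has the factor $k(h|\xi|)$, which has zeros. Zero bias is therefore impossible if the characteristic function of $f$ has none, as for the normal and logistic densities.

### 4.3 *The normal kernel*

Suppose that $d=1$, $K$ is normal and $s\ge\delta>0$. For complex $y$,

$$|K_s(y-m)|\le\delta^{-1}\exp\{(\operatorname{Im}y)^2/(2\delta^2)\}.$$

So $E\tilde f$ extends to an entire function, which the logistic density does not.

### 4.4 *Functions $\alpha$ and $A$ free of $h$*

Jones *et al.* (1994, Section 3) doubted that $\alpha$ and $A$ alone could remove both the $h^2$ and $h^4$ bias terms. They cannot do so on the whole line if $\int(\alpha^{-4}+A^2)f<\infty$, for any symmetric kernel with $\tau_4<\infty$. By equation (2.2) of that paper, the coefficient of $h^4$ is

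$$\tfrac1{24}\tau_4(\alpha^{-4}f)^{(4)}-\tfrac12\tau_2(\alpha^{-2}Af)'''+\tfrac12(A^2f)''.$$

Suppose it vanishes, and integrate it against $R^2\chi(x/R)$, where $\chi\in C_c^\infty$ and $\chi''(0)=1$. Integrating by parts and letting $R\to\infty$ gives $\int A^2f=0$. Then (1.2) makes $f/\alpha^2$ affine, which is impossible for a nonzero integrable function.

## 5. Pilot estimation

Suppose now that the variation is built for a pilot density $q$, while the data come from $f$. Write $\kappa_y(x)=K_{s(x)}\{y-m(x)\}$ for $x\in\Omega$, and $\kappa_y(x)=0$ otherwise. The bias is then controlled by the derivatives of $f/q$, with no remainder term.

**Proposition 2.** *Let $q$ and $H$ satisfy* C(I)–C(III) *with $\varepsilon\le\varepsilon_0$. Let $y\in\Omega$, and let $B$ be the closed ball of radius $2H(y)$ about $y$. Then $\kappa_y$ vanishes outside $B$ and is at most $CH(y)^{-d}$. If $r=f/q$ is $C^2$ on $B$, then*

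$$\Big|\int\kappa_yf-f(y)\Big|\le Cq(y)\Big\{\varepsilon H(y)|\nabla r(y)|+H(y)^2\sup_B|\nabla^2r|\Big\},\tag{5.1}$$

*where $C$ depends only on $p$ and $d$.*

### 5.1 *A normal pilot*

Let $d=1$ and $n\ge3$. Put $\hat\sigma^2=n^{-1}\sum(X_i-\bar X)^2$ and $Y_i=(X_i-\bar X)/\hat\sigma$. For normal data, $Y_i$ is independent of $(\bar X,\hat\sigma)$ and has density

$$q_n(x)\propto\{1-x^2/(n-1)\}^{(n-4)/2},\qquad x^2<n-1.$$

This fact underlies the classical unbiased estimator of a normal density (Kolmogorov (1950)). Let $(m,s)$ be the variation of Theorem 1 for $q_n$, with

$$H(x)=h\{1-x^2/(n-1)\}(1+x^2)^{-1/2}.$$

Give the $i$th kernel centre $\bar X+\hat\sigma m(Y_i)$ and scale $\hat\sigma s(Y_i)$. Nothing unknown enters this estimator.

**Theorem 4.** *There is an $h_0>0$, depending only on $p$, such that this estimator is exactly unbiased at every normal density, for all $n\ge3$ and $h\le h_0$. If $f$ is any density with finite variance that is $C^2$ near $y$, and $h\to0$ with $nh\to\infty$, then*

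$$\tilde f(y)-f(y)=O_p\{h^2+(nh)^{-1/2}\}.$$

### 5.2 *A nonparametric pilot*

Let $d$ be arbitrary, $\beta>2$ and $h=n^{-1/(2\beta+d)}$. From an independent sample of size $n$, form a kernel estimator $\hat q$ with bandwidth $h$. Use a $C_c^\infty$ kernel whose moments of orders $1,\ldots,\lceil\beta\rceil$ vanish. Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$, and take

$$q\propto\chi\hat q+(1-\chi)(1+|x|^2)^{-d},\qquad H\equiv h.$$

Use the variation of Theorem 1 for $q$ if its conditions hold, and the ordinary estimator otherwise.

**Theorem 5.** *Suppose that $f$ is positive and Hölder of order $\beta$ on a neighbourhood of the support of $\chi$. At each interior point $y$ of $\{\chi=1\}$,*

$$\tilde f(y)-f(y)=O_p\{n^{-\beta/(2\beta+d)}\}.$$

This is the familiar optimal rate. What is gained is that one recipe for $(m,s)$ serves at every order.

## Appendix

We first prove the basic identity, then construct the variation, and then deduce the remaining results.

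**Proof of Proposition 1.** Let $\mathcal R=\{(t,\sigma):t\in\Omega,\ 0<\sigma<S(t)\}$. Differentiating $v(t,S(t))=0$ gives $Q=\rho\nabla S$ on the graph of $S$. Hence $g=\rho-Q\cdot\nabla S$ there.

Let $u$ be smooth, and suppose that on $\mathcal R$ it vanishes for $t$ outside a compact subset of $\Omega$. By (2.4) and the divergence theorem,

$$\iint_{\mathcal R}(\rho u_\sigma+Q\cdot\nabla u)\,dt\,d\sigma=\int g(t)u(t,S(t))\,dt-\int f(t)u(t,0)\,dt.\tag{A.1}$$

In the elementary case, first mollify $f$, keeping $S$ fixed and writing $\rho-Q\cdot\nabla S$ for $g$. Both $\rho$ and $Q$ converge locally uniformly, so (A.1) follows in the limit.

Now take $u=\mathcal K\phi$ with $\phi\in C_c^\infty(\Omega)$. The integrand on the left of (A.1) is

$$(2\nu)^{-1}\sigma^{2\nu+1}(\nabla v\cdot\nabla u-v_\sigma u_\sigma).$$

Because $u$ solves (2.1), this is the divergence in $(t,\sigma)$ of the field $(2\nu)^{-1}\sigma W(\nabla u,-u_\sigma)$. This field vanishes both at $\sigma=0$ and at $\sigma=S(t)$, so the left side of (A.1) is zero.

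The two sides of (2.5) therefore have the same integral against every $\phi$. Both are continuous on $\Omega$, so they are equal. □

The conditions and the recipe of Section 3 are invariant under changes of origin, changes of the unit of length, and multiplication of $f$ by a constant. To *normalise at $x$* is to use these to arrange that $x=0$ and $H(0)=f(0)=1$. We take $\varepsilon$ small throughout.

**Proposition A.1.** *Normalise at a point of $\Omega$, and put $a=\nabla f(0)$ and $c=\nabla H(0)$, both of which are $O(\varepsilon)$. For $|t|\le1$ and $0\le\sigma\le2$,*

$$\begin{aligned}W&=1+a\cdot t-\sigma^{2\nu}\{1+(a-2\nu c)\cdot t\}+O(\varepsilon^2),\\ \rho&=1+a\cdot t+O(\varepsilon^2),\\ 2\nu Q&=\sigma a-\sigma^{2\nu+1}(a-2\nu c)+O(\varepsilon^2).\end{aligned}$$

**Proof.** By C(II), the ball $|t|\le4$ lies in $\Omega$. On it, C(III) gives first $H=1+O(\varepsilon)$ and then $f=1+O(\varepsilon)$. It follows that

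$$f-1-a\cdot t\qquad\text{and}\qquad fH^{-2\nu}-1-(a-2\nu c)\cdot t$$

have $C^N$ norms of order $\varepsilon^2$ on this ball. By (2.2) and (3.1),

$$W=\mathcal Df-\sigma^{2\nu}\mathcal K(fH^{-2\nu})+c_0\sigma^{2\nu}\int K(z)\log\frac{\sigma}{H(t+\sigma z)}\,(-\Delta)^\nu f(t+\sigma z)\,dz.$$

The affine parts are reproduced by $\mathcal D$ and $\mathcal K$. The last term, when present, contains only derivatives of $f$ of order $2\nu\ge2$, and $\sigma^{2\nu}\log\sigma$ is bounded. Thus the remainder in the formula for $W$ is $O(\varepsilon^2)$, and remains so after applying $\nabla$ or $\sigma\partial_\sigma$. The other two formulae follow from (2.3). □

**Proposition A.2.** *For each $t\in\Omega$, the function $v(t,\cdot)$ has exactly one zero $S(t)$ in $(0,2H(t))$. The function $S$ meets the requirements of Proposition 1, and*

$$S=H\{1+O(\varepsilon^2)\},\qquad\nabla S=O(\varepsilon),\qquad g=f\{1+O(\varepsilon^2)\}.\tag{A.2}$$

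**Proof.** Normalise at $t$. Since $\rho>0$, the function $v(0,\cdot)$ is strictly decreasing on $(0,2]$. Since $W(0,\sigma)=1-\sigma^{2\nu}+O(\varepsilon^2)$, it has one zero, at $1+O(\varepsilon^2)$. The implicit function theorem shows that $S$ is $C^1$ with $\nabla S=Q/\rho$. Proposition A.1 then gives (A.2).

The balls lie in $\Omega$ by C(II). If the ball centred at $t$ contains $y$, then $H(t)=H(y)\{1+O(\varepsilon)\}$, so $|t-y|\le2H(y)$. With C(II), this gives the compactness requirement. It also gives nondegeneracy. □

**Proposition A.3.** *The recipe* (3.2) *defines a $C^1$ diffeomorphism $m$ of $\Omega$, with $s=S\circ m$. The expansions* (3.3) *hold, and $m(X)$ has density $g$.*

**Proof.** Write $T(x,\sigma)$ for the solution of (3.2). It is unique and $C^1$, and

$$\rho(T,\sigma)\det(\partial T/\partial x)=f(x).\tag{A.3}$$

Outside the elementary case, $Q/\rho$ is $C^1$ in $t$, and (A.3) is Liouville's formula applied to (2.4). In the elementary case, these assertions follow from $V(T,\sigma)=F(x)$, $V_t=\rho>0$ and the implicit function theorem.

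Normalise at $x$. Since $Q/\rho=O(\varepsilon)$, the solution exists for $0\le\sigma\le3/2$ and has $T=O(\varepsilon)$. By (A.2), $S(T)=1+O(\varepsilon^2)$, and $\sigma-S(T)$ has derivative $1+O(\varepsilon^2)$. The path therefore crosses the graph of $S$ exactly once, transversally, at $s=1+O(\varepsilon^2)$. By Proposition A.1,

$$m=\frac1{2\nu}\int_0^1\{\sigma a-\sigma^{2\nu+1}(a-2\nu c)\}\,d\sigma+O(\varepsilon^2)=\frac{a+2c}{4\nu+4}+O(\varepsilon^2).$$

This is (3.3).

Conversely, start from any $(t,\sigma)$ with $\sigma\le S(t)$, and normalise at $t$. The same bounds show that the path run backwards stays below the graph and reaches $\sigma=0$ at a point of $\Omega$. Thus $m$ is a bijection of $\Omega$, and it and its inverse are $C^1$. Also, $(x,\sigma)\mapsto(T,\sigma)$ maps $\{0<\sigma<s(x)\}$ bijectively onto $\mathcal R$.

For $\phi\in C_c^\infty(\Omega)$, the change of variables (A.3) gives

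$$E\phi\{m(X)\}-E\phi(X)=\int f(x)\int_0^{s(x)}\nabla\phi(T)\cdot\frac Q\rho(T,\sigma)\,d\sigma\,dx=\iint_{\mathcal R}Q\cdot\nabla\phi.$$

By (A.1) with $u(t,\sigma)=\phi(t)$, the last integral is $\int\phi g-\int\phi f$. So $m(X)$ has density $g$. □

**Proof of Theorem 1.** For $y\in\Omega$, Propositions A.3, A.2 and 1 give

$$E\tilde f(y)=\int K_{S(t)}(y-t)g(t)\,dt=f(y).$$

Outside $\Omega$ both sides vanish.

It remains to construct $b$. On $\Omega$, let $\lambda$ be the minimum of $1$, $\operatorname{dist}(\cdot,\Omega^c)$ and all the quantities $(f/|\partial^jf|)^{1/j}$ with $1\le j\le N$. Put $\lambda=0$ elsewhere. Then $\lambda$ is continuous, so $\mathcal E=\{(x,z):z\ge\lambda(x)\}$ is closed in $\mathbb R^{d+1}$. For $x\in\Omega$, the distance from $(x,0)$ to $\mathcal E$ is positive and at most $\lambda(x)$.

Off any closed set there is a smooth function, comparable to the distance from the set, whose derivatives of order $j$ are bounded by a constant times that distance to the power $1-j$ (Stein (1970), Chapter VI, Theorem 2). Let $b(x)$ be the value at $(x,0)$ of this function for $\mathcal E$. Then $b\le C\lambda$ and $b^j|\partial^jb|\le C_jb$. So $H=hb$ satisfies C(II) and C(III) with $\varepsilon=O(h)$. □

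**Proof of Theorem 2.** Write $\delta_a$ for the unit mass at $a$. For some $c_p>0$,

$$K^{(p+1)}=c_p\{\delta_{-1}+(-1)^{p+1}\delta_1\}+k_0,\tag{A.4}$$

where $k_0$ is a polynomial on $[-1,1]$ and zero elsewhere.

For necessity, differentiate $f=E[K_{s(X)}\{\cdot-m(X)\}]$ a total of $p+1$ times. On a compact subset of $\Omega$, only scales bounded away from zero contribute. The term $k_0$ then gives a bounded function. The point masses give a finite measure, which is nonnegative when $p$ is odd.

For sufficiency, either condition allows us to write

$$f^{(p+1)}=\mu_1+(-1)^{p+1}\mu_2+\gamma,\tag{A.5}$$

with $\mu_1,\mu_2$ nonnegative locally finite measures on $\Omega$ and $\gamma$ continuous. We remove the measures by subtracting mixtures of kernels.

Let $w$ be a continuous density supported in $[1/4,1/2]$, and put

$$\Lambda(x)=c_p^{-1}\int w(\sigma)\sigma^{p+1}K_\sigma(x-\sigma)\,d\sigma.$$

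All these kernels have left endpoint $0$, while their right endpoints are spread continuously. So $\Lambda$ is continuous and supported in $[0,1]$. By (A.4), $\Lambda^{(p+1)}=\delta_0+k_1$, where $k_1$ is bounded and is continuous except possibly at $0$.

Take a locally finite partition of $\Omega$ into relatively compact intervals $I_1,I_2,\ldots$, and put

$$f_0(x)=\sum_j\eta_j^p\Big[\int_{I_j}\Lambda\Big(\frac{x-a}{\eta_j}\Big)\mu_1(da)+\int_{I_j}\Lambda\Big(\frac{a-x}{\eta_j}\Big)\mu_2(da)\Big].$$

Choose the $\eta_j>0$ so small that the supports of the terms form a locally finite family in $\Omega$, and the $j$th term is at most $2^{-j-1}f$. This is possible because $p\ge1$. Then $f_0$ is a nondegenerate mixture of kernels, and $f-f_0\ge f/2$.

The derivative $(f-f_0)^{(p+1)}$ equals $\gamma$ minus integrals of rescaled copies of $\pm k_1$. It is locally bounded, and it is continuous if $\mu_1$ and $\mu_2$ have no atoms. Being locally bounded, it has the form (A.5) with absolutely continuous measures. A second application of the same step therefore leaves a positive $C^{p+1}$ function.

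After normalisation, that function is a nondegenerate mixture by Theorem 1. Hence so is $f$, and integration shows that its mixing measure has mass one. Since $F(X)$ is uniform, this measure is the law of some Borel function $(m(X),s(X))$. □

**Proof of Theorem 3.** The bound on $\nabla S$ gives the compactness required in Proposition 1, which proves the "if" part.

Conversely, suppose that the bias is zero, and let $g$ be the density of $m(X)$. For a wave equation with smooth lower order coefficients, smooth Cauchy data on a spacelike surface determine a unique smooth solution throughout the domain of determinacy (Courant and Hilbert (1962), Chapter VI). Since $\sup|\nabla S|<1$, the graph of $S$ is spacelike for (2.1), and this domain is the whole half-space $\sigma>0$. Let $v$ be the solution having $v=0$ and $\rho=g/(1-|\nabla S|^2)$ on the graph.

We claim that $v=\mathcal Lf_1-\mathcal K\psi$ for some smooth $f_1$ and $\psi$. Let $\ell_1$ and $\ell_2$ be the Fourier multipliers of $\mathcal L$ and $\mathcal K$. The Wronskian

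$$\sigma^{2\nu+1}(\ell_1\partial_\sigma\ell_2-\ell_2\partial_\sigma\ell_1)$$

does not depend on $\sigma$. Letting $\sigma\to0$ shows that it equals $2\nu$ for every $\xi$.

The map from $(f_1,\psi)$ to the Cauchy data of $\mathcal Lf_1-\mathcal K\psi$ at $\sigma=1$ is thus a $2\times2$ matrix of convolutions with compactly supported distributions, whose determinant is a nonzero multiple of the identity. Cramer's rule inverts it on $C^\infty\times C^\infty$. The claim follows from uniqueness for the Cauchy problem.

Proposition 1 now gives $f_1(y)=\int K_{S(t)}(y-t)g(t)\,dt=E\tilde f(y)=f(y)$. □

**Proof of Proposition 2.** Normalise $q$ and $H$ at $y$. If $\kappa_y(x)\ne0$, then (3.3) gives $|x|\le H(x)\{1+O(\varepsilon)\}$, and hence $|x|\le2$. On this ball, $q$ and $s$ are $1+O(\varepsilon)$, and $m(x)=x+O(\varepsilon)$.

Since $K$ is Lipschitz, $\kappa_yq=K+O(\varepsilon)$. This bounds $\kappa_y$, and by symmetry gives $\int x\,\kappa_y(x)q(x)\,dx=O(\varepsilon)$. Also $\int\kappa_yq=1$ exactly, by Theorem 1. Therefore

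$$\int\kappa_yf-f(0)=\int\{r(x)-r(0)\}\kappa_y(x)q(x)\,dx,$$

and Taylor expansion of $r$ gives (5.1). □

**Proof of Theorem 4.** Put $R=(n-1)^{1/2}$ and $b=H/h$. On $|x|<R$, we have $b\le\min\{1,2(R-|x|)/R\}$, and the derivatives of $b$ are bounded uniformly in $n$. Direct differentiation gives

$$b\,|(\log q_n)'|\le1,\qquad b^j|(\log q_n)^{(j)}|\le C_jnR^{-j}\le C_j'\quad(j\ge2).$$

So C(I)–C(III) hold with $\varepsilon=O(h)$, uniformly in $n$. For data from any density, $|Y_i|<R$ almost surely, so the estimator is well defined.

For normal data, $m(Y_i)+s(Y_i)Z$ has density $q_n$ and is independent of $(\bar X,\hat\sigma)$. Thus $\bar X+\hat\sigma\{m(Y_i)+s(Y_i)Z\}$ has the law of $X_i$, which proves unbiasedness.

For general $f$, the pair $(\bar X,\hat\sigma)$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$ with probability tending to one. Let $q$ be $q_n$ shifted and scaled by this pair. Then $\tilde f(y)=\int\kappa_y\,dF_n$, where $F_n$ is the empirical distribution function. The densities $q_n$ converge to the standard normal density locally uniformly, together with their derivatives. So (5.1) gives $\int\kappa_y\,dF=f(y)+O(h^2)$, uniformly on that compact set.

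By (A.2), $m'=q/(g\circ m)$ and $s'=(S'\circ m)m'$ are bounded. Hence $\kappa_y$ is supported in $|x-y|\le Ch$ and has total variation $O(h^{-1})$. Integration by parts gives

$$\Big|\int\kappa_y\,d(F_n-F)\Big|\le Ch^{-1}\sup_{|x-y|\le Ch}|(F_n-F)(x)-(F_n-F)(y)|.$$

The interval has probability $O(h)$, so the supremum is $O_p\{(h/n)^{1/2}\}$ by the maximal inequality for the empirical process. □

**Proof of Theorem 5.** On the support of $\chi$, Taylor expansion gives

$$\partial^j(E\hat q-f)=O(h^{\beta-j})\quad(j\le2),\qquad\partial^jE\hat q=O(h^{2-j})\quad(j\ge2).$$

Each $h^j\partial^j(\hat q-E\hat q)$ is a centred kernel estimator with a smooth kernel and variance $O\{(nh^d)^{-1}\}=O(h^{2\beta})$. Its supremum over the support of $\chi$ is $O_p\{h^\beta(\log n)^{1/2}\}=o_p(h^2)$, by Bernstein's inequality on a polynomially fine grid. So C(I)–C(III) hold for $q$, with $\varepsilon=O(h)$, with probability tending to one.

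Its supremum over the ball of radius $2h$ about $y$ is $O_p(h^\beta)$, by Sobolev's inequality on the rescaled ball and the same variance bound for higher derivatives. On that ball, $r$ is a multiple of $1+(f-\hat q)/\hat q$, with a multiplier that is $O_p(1)$. Hence $\nabla r=O_p(h^{\beta-1})$ and $\nabla^2r=O_p(h^{\beta-2})$ there.

Conditionally on the pilot sample, Proposition 2 now gives bias $O_p(h^\beta)$ and variance $O\{(nh^d)^{-1}\}$. □

## References

Abramson, I. S. (1982). On bandwidth variation in kernel estimates—a square root law, *Ann. Statist.*, **10**, 1217–1223.

Botev, Z. I., Grotowski, J. F. and Kroese, D. P. (2010). Kernel density estimation via diffusion, *Ann. Statist.*, **38**, 2916–2957.

Casey, S. D. and Walnut, D. F. (1994). Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms, *SIAM Rev.*, **36**, 537–577.

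Courant, R. and Hilbert, D. (1962). *Methods of Mathematical Physics*, Vol. II, Interscience, New York.

Diaz, J. B. and Weinberger, H. F. (1953). A solution of the singular initial value problem for the Euler–Poisson–Darboux equation, *Proc. Amer. Math. Soc.*, **4**, 703–715.

Epstein, E. L., Dwaraknath, R., Sornwanee, T., Winnicki, J. and Liu, J. W. (2025). SD-KDE: score-debiased kernel density estimation, arXiv:2504.19084.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, New York.

Fulks, W. (1966). A mean value theorem for the heat equation, *Proc. Amer. Math. Soc.*, **17**, 6–11.

Giné, E. and Sang, H. (2013). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm, *IMS Collections*, **9**, 128–149.

Hall, P. and Minnotte, M. C. (2002). High order data sharpening for density estimation, *J. Roy. Statist. Soc. Ser. B*, **64**, 141–157.

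Hazelton, M. L. (1998). Bias annihilating bandwidths for kernel density estimation at a point, *Statist. Probab. Lett.*, **38**, 305–309.

Hjort, N. L. and Glad, I. K. (1995). Nonparametric density estimation with a parametric start, *Ann. Statist.*, **23**, 882–904.

Jones, M. C., McKay, I. J. and Hu, T.-C. (1994). Variable location and scale kernel density estimation, *Ann. Inst. Statist. Math.*, **46**, 521–535.

Kolmogorov, A. N. (1950). Unbiased estimates, *Izv. Akad. Nauk SSSR Ser. Mat.*, **14**, 303–326.

Marron, J. S. and Wand, M. P. (1992). Exact mean integrated squared error, *Ann. Statist.*, **20**, 712–736.

McKay, I. J. (1993). A note on bias reduction in variable kernel density estimates, *Canad. J. Statist.*, **21**, 365–375.

Moser, J. (1965). On the volume elements on a manifold, *Trans. Amer. Math. Soc.*, **120**, 286–294.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.*, **27**, 832–837.

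Sain, S. R. and Scott, D. W. (2002). Zero-bias locally adaptive density estimators, *Scand. J. Statist.*, **29**, 441–460.

Samiuddin, M. and El-Sayyad, G. M. (1990). On nonparametric kernel density estimates, *Biometrika*, **77**, 865–874.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton.

Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation, *Ann. Statist.*, **20**, 1236–1265.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, Cambridge.
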